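\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{{\rm e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\brho}{\bar\rho}
\newcommand{\bD}{\overline{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Cluster Recovery with Small Semidefinite Blocks:\\ A Sharp Threshold}
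\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek, Wu and Xu proved that semidefinite programs with one $n\times n$ semidefinite constraint attain the exact recovery threshold in three sparse graph models. We determine how far that constraint can be weakened. Replace the semidefinite cone by any larger convex set that is described, with auxiliary variables allowed, by $N$ semidefinite constraints of order $k$. Exact recovery then has a sharp threshold at
\[
\log\frac nk=\frac{\log\log N\cdot\log\log n}{\log(1/\theta^*)},
\]
where $\theta^*$ is (1) a root of an explicit quadratic for two unequal clusters; (2) $(a-b)/(a+(r-1)b)$ for $r$ equal clusters; (3) $1-2\epsilon$ for the censored block model. Below this curve an explicit relaxation succeeds throughout the interior of the information-theoretic region. Above it every choice fails. In particular, with polynomially many blocks the order can be reduced by the factor $\exp\{(1+o(1))(\log\log n)^2/\log(1/\theta^*)\}$ and no more. With a different explicit constant, the lower bound holds for all convex relaxations of maximum likelihood with $N$ blocks of order $k$, and for any fixed number $r\ge2$ of clusters plus outliers.
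\end{abstract}

\section{Introduction}
In the \emph{stochastic block model} (SBM), $n$ vertices are divided into clusters and edges are drawn independently, with probability $a\log n/n$ inside a cluster and $b\log n/n$ elsewhere. Here $a>b>0$ are fixed. The exact recovery problem is to find every cluster from the graph. For two equal clusters the threshold was found in \cite{ABH,MNS}, and a semidefinite program (SDP) attains it \cite{HWX0,Bandeira}. Hajek, Wu and Xu \cite{HWX} proved that SDPs also attain the threshold in the following models.
\begin{itemize}
\item The SBM with two clusters, of sizes $\lfloor\rho n\rfloor$ and $n-\lfloor\rho n\rfloor$. We fix $\rho\in(0,1/2]$.
\item The SBM with a fixed number $r\ge2$ of clusters, each of size $K=n/r$.
\item The censored block model. The vertices have signs $\sigma^*_i$ and the graph is $\mathcal G(n,a\log n/n)$. Each edge $ij$ carries the label $\sigma_i^*\sigma_j^*$, flipped independently with probability $\epsilon$. We fix $\epsilon\in(0,1/2)$.
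\end{itemize}

Each of these programs has one nonlinear constraint, namely that an $n\times n$ matrix be positive semidefinite. A common way to simplify an SDP is to replace such a constraint by many smaller ones \cite{AM,ZSP}. We ask how small they can be if the true cluster matrix is to remain the solution. For $N$ blocks of order $k$, the answer depends on
\begin{equation}\label{eq:kappa}
\kappa_n=\frac{\log(n/k)}{\log\log N\cdot\log\log n}.
\end{equation}
In each model we find a number $\theta^*\in(0,1)$ such that recovery is possible when $\limsup\kappa_n<1/\log(1/\theta^*)$ and impossible when $\liminf\kappa_n>1/\log(1/\theta^*)$. Two special cases show the range of this statement.
\begin{itemize}
\item If $N$ is polynomial in $n$, the smallest order that suffices is
\[
k=n\exp\Big\{-(1+o(1))\frac{(\log\log n)^2}{\log(1/\theta^*)}\Big\}.
\]
\item If $k=n^{\alpha}$ with $0\le\alpha<1$, the smallest number of blocks that suffices satisfies
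\[
\log N=n^{((1-\alpha)\log(1/\theta^*)+o(1))/\log\log n}.
\]
\end{itemize}

The formula has a simple heuristic explanation. A fractional solution beats the truth if it has correlation $\theta>\theta^*$ across the edges. A system of $N$ constraints can enforce positivity on about $\log N$ vertices that lie close together in the graph. This forces correlation $\theta^L$ at distance $L$, until $\theta^L\approx1/\log N$. These correlations violate a block of order $k$ only if a typical vertex of the block has others within distance $L$, that is, if $k(\log n)^L\gtrsim n$. Eliminating $L$ gives the threshold. The main work is to prove that no other system of constraints does better (Proposition~\ref{prop:pos}).

\paragraph{Closest earlier work}
Song and Parrilo \cite{SP}, extending Fawzi \cite{Fawzi}, proved that polynomially many blocks of order $o(n/\log^2n)$ cannot approximate the semidefinite cone, either in the worst direction or on average over Gaussian objectives. Their bounds do not concern a sparse planted objective. Our results show that such an objective permits much smaller blocks, and identify the exact limit. Fawzi and Parrilo \cite{FP} gave exponential lower bounds for exact descriptions of the cut polytope by blocks of fixed order.

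For linear programs, Charikar, Makarychev and Makarychev \cite{CMM} constructed Sherali--Adams solutions on sparse graphs by rounding locally defined Gaussian vectors. We use their idea, with a covariance whose range is optimal. Chan, Lee, Raghavendra and Steurer \cite{CLRS} and Kothari, Meka and Raghavendra \cite{KMR} transferred Sherali--Adams bounds to general linear programs. Brown-Cohen and Raghavendra \cite{BR} treated random constraint satisfaction instances. From this line of work we take the plan of isolating the few coordinates that influence a constraint and of partitioning the domain into subcubes. Here the plan must be carried out for matrix-valued constraints of order $n^{1-o(1)}$, with no loss in the exponent.

In the positive direction, O'Donnell and Schramm \cite{OS} discovered that local constraints can certify spectral bounds through random walks; see also \cite{HST}. Our achievability proof combines that idea with the dual certificates of \cite{HWX,ABKK}.

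\paragraph{Further literature on the limits of SDP}
The SDP approach remains optimal for several unequal clusters \cite{PW} and for $o(\log n)$ equal clusters \cite{ABKK}. Its behavior with logarithmically many clusters is studied in \cite{HWX1,GFL}. Lower bounds on the total size of an SDP are known for hard constraint satisfaction problems \cite{LRS,KL}. They have no counterpart in our setting, where one block of order $n$ is enough.

\paragraph{Notation}
The adjacency matrix is $A$; in the censored model its nonzero entries are the labels. We put $W=A-\E A$ and $\brho=1-\rho$. The symbols $\I$, $\J$ and $\one$ stand for the identity, the all-one matrix and the all-one vector. For a matrix $M$, $\|M\|$ is the spectral norm, $\|M\|_\infty$ is the largest absolute row sum, and $|M|$ is the entrywise absolute value. For a random matrix, $\|M\|_{L^p}=(\E\|M\|^p)^{1/p}$. ``With high probability'' means with probability $1-o(1)$. Logarithms are natural. Throughout, $1\le k\le n\le N$.

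\section{Relaxations with small blocks}\label{sec:def}
A set $\cC$ of symmetric $n\times n$ matrices has a \emph{$(k,N)$-lift} if
\[
\cC=\{Y:\ \text{there is }\xi\text{ with }(Y,\xi)\in\mathcal A\text{ and }X_t(Y,\xi)\succeq0\text{ for }t=1,\dots,N\},
\]
where $\xi$ is a real vector of any dimension, $\mathcal A$ is an affine subspace, and each $X_t$ is an affine map into symmetric matrices of order at most $k$. A \emph{$(k,N)$-approximation} is such a set $\cP$ that contains every positive semidefinite matrix. These sets may depend on the model parameters and may be random, but they must be independent of the graph.

We consider the programs of \cite{HWX} with the semidefinite cone replaced by $\cP$.

\begin{definition}\label{def:thr}
A program has \emph{block threshold} $\kappa^*$ if the following two statements hold.
\begin{enumerate}
\item[(i)] If $\limsup\kappa_n<\kappa^*$, there are $(k,N)$-approximations $\cP$ such that, for any true partition, the true cluster matrix is the unique maximizer with high probability.
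\item[(ii)] If $\liminf\kappa_n>\kappa^*$, then for all $(k,N)$-approximations $\cP$ and any true partition, with high probability the true cluster matrix is not a maximizer.
\end{enumerate}
\end{definition}

The approximations used for (i) are simple. Assign the vertices independently and uniformly to $T$ groups, and let
\[
\cP_s=\{Y:\ \text{the principal submatrix of $Y$ on any union of at most $s$ groups is positive semidefinite}\}.
\]
When $k$ is very small we use instead the polyhedral cone
\[
\cL_s=\{Y:\ u^\top Yu\ge0\text{ for all $u\in\mathbb Z^n$ with at most $s$ nonzero entries and }\max_i|u_i|\le n^6\}.
\]

\section{Two clusters of unequal sizes}\label{sec:asym}
Let $\sigma^*\in\{\pm1\}^n$ encode the clusters, and let $Y^*=\sigma^*(\sigma^*)^\top$. Put $\tau=(a-b)/\log(a/b)\in(b,a)$ and $\lambda^*=\tau\log n/n$. The penalized program of \cite{HWX}, which does not use the cluster sizes, becomes
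\begin{equation}\label{eq:P1}
\max\ \ip{A-\lambda^*\J}{Y}\qquad\text{s.t.}\quad Y\in\cP,\quad Y_{ii}=1\ \ (i\in[n]).
\end{equation}
The information-theoretic threshold is $\eta(\rho,a,b)=1$ \cite{HWX,AS}, where
\begin{equation}\label{eq:eta}
\eta(\rho,a,b)=\max_{0\le t\le1}\{\rho\varphi(t)+\brho\varphi(1-t)\},\qquad\varphi(t)=(1-t)a+tb-a^{1-t}b^t .
\end{equation}
Define
\begin{equation}\label{eq:d12}
d_1=\rho(a-\tau)+\brho(\tau-b),\qquad d_2=\brho(a-\tau)+\rho(\tau-b).
\end{equation}

\begin{theorem}\label{thm:asym}
If $\eta(\rho,a,b)>1$, then \eqref{eq:P1} has block threshold $1/\log(1/\theta^*)$, where $\theta^*$ is the smaller root of
\[
(d_1-\theta\rho a)(d_2-\theta\brho a)=\theta^2\rho\brho\,b^2 .
\]
\end{theorem}

For $\rho=1/2$ this gives $\theta^*=(a-b)/(a+b)$. Statement (i) carries over to the program of \cite{HWX} with known sizes, because fixing $\ip{\J}{Y}$ makes the penalty constant.

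\section{Several clusters of equal size}\label{sec:rary}
Let $Z^*_{ij}=1$ if $i$ and $j$ are in the same cluster, and $Z^*_{ij}=0$ otherwise. The program is
\begin{equation}\label{eq:P2}
\max\ \ip AZ\qquad\text{s.t.}\quad Z\in\cP,\quad Z_{ii}=1,\quad Z_{ij}\ge0\ \ (i,j\in[n]),\quad Z\one=K\one .
\end{equation}

\begin{theorem}\label{thm:rary}
If $\sqrt a-\sqrt b>\sqrt r$, then \eqref{eq:P2} has block threshold $1/\log(1/\theta^*)$, where
\[
\theta^*=\frac{a-b}{a+(r-1)b}.
\]
\end{theorem}

\section{Censored block model}\label{sec:cbm}
Here $Y^*=\sigma^*(\sigma^*)^\top$ with $\sigma^*\in\{\pm1\}^n$ arbitrary, and the program is
\begin{equation}\label{eq:P3}
\max\ \ip AY\qquad\text{s.t.}\quad Y\in\cP,\quad Y_{ii}=1\ \ (i\in[n]).
\end{equation}

\begin{theorem}\label{thm:cbm}
If $a(\sqrt{1-\epsilon}-\sqrt\epsilon)^2>1$, then \eqref{eq:P3} has block threshold $1/\log(1/\theta^*)$, where $\theta^*=1-2\epsilon$.
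\end{theorem}

\begin{remark}
The hypotheses of Theorems~\ref{thm:asym}--\ref{thm:cbm} are the recovery conditions of \cite{HWX}. If one of them is strictly reversed, no estimator succeeds. The block threshold stays positive as the parameters approach the boundary of these conditions. Thus the two limits do not interact: the recovery condition is set by the worst vertex, and the block threshold by the typical ones.
\end{remark}

\section{General relaxations and general cluster structure}\label{sec:gen}
A relaxation of maximum likelihood need not contain the semidefinite cone. It may, for example, use triangle inequalities. The next result covers these relaxations as well.

Consider the SBM with a fixed number $r\ge2$ of clusters $C_\alpha$, of sizes $(\rho_\alpha+o(1))n$ with $\rho_\alpha>0$. Any remaining vertices are outliers, and their rows in a cluster matrix are zero. Let $\mathcal Z$ be the set of all $0/1$ cluster matrices with the true sizes, and put
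\[
f=\frac{2\rho_1\rho_2b}{(\rho_1^2+\rho_2^2)a+2\rho_1\rho_2b}<\frac12 .
\]
In the censored model, let $\mathcal Z=\{\sigma\sigma^\top:\sigma\in\{\pm1\}^n\}$ and $f=\epsilon$. In both cases $Z^*\in\mathcal Z$ denotes the true matrix.

\begin{theorem}\label{thm:gen}
Let $\cC\supset\mathcal Z$ have a $(k,N)$-lift, and suppose that
\[
\liminf\kappa_n>\frac1{\log(1/\cos\pi f)}.
\]
Then there is a constant $c>0$ such that, with high probability, some $Z\in\cC$ in the affine hull of $\mathcal Z$ satisfies $\ip AZ\ge\ip A{Z^*}+cn\log n$.
\end{theorem}

In the SBM, $\ip\I Z$ and $\ip\J Z$ are constant on the affine hull of $\mathcal Z$. Hence no penalty on these quantities can restore exactness, even one chosen from the data as in \cite[Appendix B]{HWX}.

\begin{remark}\label{rmk:gap}
For two equal clusters and for the censored model, $\cos\pi f=\sin(\pi\theta^*/2)$. So the best relaxation of any kind has a threshold between $1/\log(1/\theta^*)$ and $1/\log(1/\sin(\pi\theta^*/2))$. The ratio of these numbers tends to one as $\theta^*\to0$.
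\end{remark}

\section{Conclusions}
With polynomially many blocks, the semidefinite constraint in the programs of \cite{HWX} can be shrunk by more than any power of $\log n$ at no cost in the recovery threshold. It cannot be shrunk by a power of $n$. For approximations of the semidefinite cone we have found the whole tradeoff, including its constant. For arbitrary relaxations of maximum likelihood we have found its order, but the constant remains open within the interval of Remark~\ref{rmk:gap}. As in \cite{HWX}, success means that the maximizer is the true cluster matrix. Our lower bounds do not address rounding, or constraints that are generated after the graph is seen.

\section{Proofs}
In the censored model we conjugate all matrices by $\diag(\sigma^*)$. This preserves $\cP_s$, $\cL_s$, $\mathcal Z$ and the class of $(k,N)$-approximations, so we may assume $\sigma^*=\one$. We then put $r=1$ and $C_1=[n]$. In every model, $C_1,\dots,C_r$ are called \emph{classes}, $\rho_\alpha=\lim|C_\alpha|/n$, and $\alpha(i)$ is the class of vertex $i$.

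A vertex of $C_\alpha$ has on average $(m_{\alpha\beta}+o(1))\log n$ neighbors in $C_\beta$, where $m_{\alpha\alpha}=\rho_\alpha a$ and $m_{\alpha\beta}=\rho_\beta b$ for $\beta\ne\alpha$. Let $d_\alpha$ be given by \eqref{eq:d12} for program \eqref{eq:P1}, by $(a-b)/r$ for \eqref{eq:P2}, and by $a(1-2\epsilon)$ for \eqref{eq:P3}. In each case $1/\theta^*$ is the Perron eigenvalue of $(m_{\alpha\beta}/d_\alpha)$. Hence there is a positive vector $\psi$ with
\begin{equation}\label{eq:perron}
\theta^*\sum_\beta m_{\alpha\beta}\psi_\beta=d_\alpha\psi_\alpha\qquad\text{for all }\alpha .
\end{equation}
For \eqref{eq:P1} this gives $\theta^*\rho_\alpha a<d_\alpha$, so $\theta^*a<d_1+d_2=a-b$ and $\theta^*<1$. We write $\kappa^*=1/\log(1/\theta^*)$, and we use $Y,Y^*$ also for the matrices of \eqref{eq:P2}.

\subsection{Proofs for Sections \ref{sec:asym}--\ref{sec:cbm}: Achievability}
In this subsection the groups are either random, with $2\le T\le n$, or are the $T=n$ singletons. A matrix is \emph{flat} if its entries are $O(\log n/n)$. We begin with three lemmas on $\cP_s$.

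\begin{lemma}\label{lem:basic}
Let $s\ge4$ and $Y\in\cP_s$.
\begin{enumerate}
\item[(a)] For symmetric $M$, $|\ip MY|\le\big\||M|\big\|\Tr Y\le\|M\|_\infty\Tr Y$.
\item[(b)] If $\|U\|_\infty\le B$ and $\|U^\top\|_\infty\le B$, then $\ip{U^\top U}Y\ge-2B^2\Tr Y/s$.
\item[(c)] Let $M=D+E$, where $D$ is diagonal with entries $O(\log n)$ and $E$ is flat. If $M\succeq c\log n\,\I$ for a constant $c>0$, then $\ip MY\ge-O(\log n/s)\Tr Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $|Y_{ij}|\le\sqrt{Y_{ii}Y_{jj}}$.

For (b) we use Maurey's sampling argument. Given $u\ne0$, draw $h=\lfloor s\rfloor$ independent indices with probabilities $|u_i|/\|u\|_1$. Let $\hat u$ be the average of the corresponding vectors $\|u\|_1\operatorname{sign}(u_i)e_i$. Then
\[
0\le\E\,\hat u^\top Y\hat u=\Big(1-\frac1h\Big)u^\top Yu+\frac{\|u\|_1}h\sum_i|u_i|Y_{ii}.
\]
Sum this over the rows $u$ of $U$, and use $h-1\ge s/2$.

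In (c), the entries of $D$ are $\Theta(\log n)$, so $F=D^{-1/2}ED^{-1/2}$ has entries $O(1/n)$. Also $\I+F\succeq0$. We have
\[
(\I+F)^{1/2}=\I+F/2-Fg(F)F,\qquad g(x)=\frac1{2(1+\sqrt{1+x})^2}\le\frac12 .
\]
The rows of $F$ have Euclidean norm $O(n^{-1/2})$, so $Fg(F)F$ has entries $O(1/n)$. Apply (b) to $U=(\I+F)^{1/2}D^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:pave}
Fix a symmetric matrix $M$. With probability at least $1-n^{-2}$ over the groups,
\[
|\ip MY|\le C\sqrt T\log n\,\|M\|\Tr Y\qquad\text{for all }Y\in\cP_2,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Assume $\|M\|=1$. For singletons, use $\|M\|_\infty\le\sqrt n$ and the argument of Lemma~\ref{lem:basic}(a). For random groups write $M=M_1+H$, where $M_1$ holds the diagonal and the entries of modulus greater than $T^{-1/2}$. The rows of $M$ have Euclidean norm at most one, so $\|M_1\|_\infty\le\sqrt T+1$. This bounds $\ip{M_1}Y$ and gives $\|H\|\le\sqrt T+2$.

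We use the following theorem of Tropp \cite{Tropp08}. Let $H$ be symmetric with zero diagonal, and let $H'$ be the principal submatrix that keeps each index independently with probability $\delta$. Then for $p\ge2\log n$,
\[
\|H'\|_{L^p}\le C\Big(p\max_{i,j}|H_{ij}|+\sqrt{p\delta}\,\max_j\|He_j\|_2+\delta\|H\|\Big).
\]
Take $\delta=2/T$ and $p=4\log n$. By Markov's inequality and a union bound over pairs of groups $g,g'$, all the blocks $H_{gg'}$ have norm at most $C\log n/\sqrt T$ with probability at least $1-n^{-2}$. For $Y\in\cP_2$, the nuclear norm of $Y_{gg'}$ is at most $(\Tr Y_{gg}+\Tr Y_{g'g'})/2$. Summing over $g,g'$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:center}
Let $U_\alpha$ be at most $r$ disjoint nonempty sets, and let $v_\alpha$ have entries $\pm1$ on $U_\alpha$ and $0$ elsewhere. Put $P_\alpha=\diag(\one_{U_\alpha})-v_\alpha v_\alpha^\top/|U_\alpha|$, $P=\sum_\alpha P_\alpha$ and $h=\lfloor s/(2r)\rfloor\ge1$. If $Y\in\cP_s$, then $\ip{P_\alpha}Y\ge0$ and
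\[
Y^\circ:=PYP+\sum_\alpha\frac{\ip{P_\alpha}Y}{h}\,\frac{v_\alpha v_\alpha^\top}{|U_\alpha|}\in\cP_{s/2}.
\]
\end{lemma}
\begin{proof}
The first claim follows from
\begin{equation}\label{eq:pairs}
\ip{P_\alpha}Y=\frac1{2|U_\alpha|}\sum_{i,j\in U_\alpha}\big(Y_{ii}+Y_{jj}-2v_\alpha(i)v_\alpha(j)Y_{ij}\big).
\end{equation}
Independently for each $\alpha$, let $\hat v_\alpha$ be the average of $v_\alpha(i)e_i$ over $h$ independent uniform elements $i\in U_\alpha$. Its mean is $v_\alpha/|U_\alpha|$ and its covariance is $P_\alpha/(h|U_\alpha|)$. Therefore $\Pi=\sum_\alpha(\diag(\one_{U_\alpha})-v_\alpha\hat v_\alpha^\top)$ satisfies $\E\,\Pi Y\Pi^\top=Y^\circ$. If $u$ is supported on at most $s/2$ groups, then $\Pi^\top u$ is supported on at most $s$ groups. Hence $u^\top Y^\circ u\ge0$.
\end{proof}

Fix a small $\gamma>0$. For the rest of this subsection, $C$ denotes constants that do not depend on $\gamma$. Call a vertex \emph{typical} if, for each class and each edge label, its number of such neighbors is within $\gamma\log n$ of the mean. With high probability:
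\begin{equation}\label{eq:typ}
\begin{gathered}
\text{all degrees are at most }C\log n,\qquad\|W\|\le C\sqrt{\log n},\\
\text{at most $n^{1-\Omega(1)}$ vertices are atypical, and every vertex has $O(1)$ atypical neighbors.}
\end{gathered}
\end{equation}
The bound on $\|W\|$ is \cite[Theorem 5]{HWX0} for the SBM and \cite[Theorem 9]{HWX} for the censored model. The Chernoff bound controls the degrees. It also shows that a vertex has a deviation of $\gamma\log n/2$ with probability at most $n^{-c}$, for some $c=c(\gamma)>0$. For the last claim, fix an integer $j>1/c$, a vertex, and $j$ candidate neighbors. Ignoring the edges among these $j+1$ vertices changes each count by at most $j$ and makes the counts independent. So the probability that some vertex has $j$ atypical neighbors is at most $n(a\log n)^jn^{-cj}\to0$.

Let $P_*$ be the orthogonal projection onto the column space of $Y^*$, and let $\bD=\log n\,\diag(d_{\alpha(i)})$. The next lemma records the certificates of \cite{HWX,ABKK}, with the margin that we need.

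\begin{lemma}\label{lem:cert}
Under the hypothesis of Theorem \ref{thm:asym}, \ref{thm:rary} or \ref{thm:cbm}, there is $\delta_0>0$ with the following property. For every small $\gamma$, with high probability there is a symmetric matrix $S^*=D-A+E$ such that:
\begin{enumerate}
\item[(a)] for every $Y$ satisfying the linear constraints of the program, the objective at $Y^*$ minus the objective at $Y$ is at least $\ip{S^*}Y$;
\item[(b)] $S^*P_*=0$ and $S^*\succeq\delta_0\log n\,(\I-P_*)$;
\item[(c)] $D$ is diagonal with entries $O(\log n)$, and $E$ is flat. If $j,j'$ are typical vertices of the same class, then $|D_{jj}-\bD_{jj}|\le C\gamma\log n$ and $|E_{ij}-E_{ij'}|\le C\gamma\log n/n$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Programs \eqref{eq:P1} and \eqref{eq:P3}.} In the censored model put $\lambda^*=0$. Let $E=\lambda^*\J$ and $D_{ii}=\sum_j(A_{ij}-\lambda^*)\sigma_i^*\sigma_j^*$. Then (a), (c) and $S^*\sigma^*=0$ are immediate.

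For \eqref{eq:P1}, let $t$ attain the maximum in \eqref{eq:eta}. Take $u=t\log(a/b)$ for $i\in C_1$ and $u=(1-t)\log(a/b)$ for $i\in C_2$. The binomial moment generating function gives $\E\ee^{-uD_{ii}}\le n^{-\eta(\rho,a,b)+o(1)}$. For \eqref{eq:P3}, the choice $u=\frac12\log\frac{1-\epsilon}\epsilon$ gives $\E\ee^{-uD_{ii}}\le n^{-a(\sqrt{1-\epsilon}-\sqrt\epsilon)^2+o(1)}$. In both cases there is $\delta_1>0$ such that $\min_iD_{ii}\ge\delta_1\log n$ with high probability.

After conjugation by $\diag(\sigma^*)$, the matrix $\E S^*$ is the Laplacian of a complete graph with weights at least $c\log n/n$. Here $c=\min\{a-\tau,\tau-b\}$ for \eqref{eq:P1} and $c=a(1-2\epsilon)$ for \eqref{eq:P3}. Thus the flat matrix $E_1=E-\E A+c\log n\,P_*$ satisfies $\E D+E_1\succeq c\log n\,\I$. Setting the atypical rows and columns of $E_1$ to zero changes it by $o(\log n)$ in Frobenius norm. After this change $D+E_1$ is block diagonal. Its typical block is at least $(c-C\gamma)\log n\,\I$, and its atypical block is at least $\delta_1\log n\,\I$. Since $S^*+c\log n\,P_*=D+E_1-W$, part (b) holds with $\delta_0=\min\{c,\delta_1\}/2$.

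{\bf Program \eqref{eq:P2}.} Let $e(i,\beta)=\sum_{j\in C_\beta}A_{ij}$ and $e_{\alpha\beta}=\sum_{i\in C_\alpha}e(i,\beta)$, and put $e_0=\min_{\alpha\ne\beta}e_{\alpha\beta}$. Let $t_i=\max_{\beta\ne\alpha(i)}e(i,\beta)$, and let $\bar t_\alpha$ be the average of $t_i$ over $C_\alpha$. For $i\in C_\alpha$ and $j\in C_\beta$, set
\[
D_{ii}=e(i,\alpha)-t_i-\bar t_\alpha+\frac{e_0}K,\qquad
E_{ij}=\begin{cases}(t_i+t_j)/K-e_0/K^2,&\alpha=\beta,\\ (e(i,\beta)+e(j,\alpha))/K-e_{\alpha\beta}/K^2,&\alpha\ne\beta.\end{cases}
\]
Summing a row of $S^*$ over any cluster gives zero, so $S^*P_*=0$. We have $E_{ij}=(t_i+t_j)/K-e_0/K^2-B_{ij}$, where $B$ is nonnegative and vanishes within clusters. So the linear constraints give
\[
\ip{S^*}Y=\ip{S^*}{Y-Y^*}=\ip A{Y^*-Y}-\ip BY\le\ip A{Y^*-Y},
\]
which is (a). By \eqref{eq:typ}, both $\bar t_\alpha$ and $e_0/K$ are within $C\gamma\log n$ of $(b/r)\log n$, and (c) follows.

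With $u=\frac12\log(a/b)$ we have $\E\ee^{-u(e(i,\alpha(i))-e(i,\beta))}\le n^{-(\sqrt a-\sqrt b)^2/r+o(1)}$ for $\beta\ne\alpha(i)$. Hence, for some $\delta_1>0$ and all small $\gamma$, $\min_iD_{ii}\ge\delta_1\log n$ with high probability. If $P_*x=0$, then $x^\top Ex=0$ and $x^\top(\E A)x\le0$. Therefore $x^\top S^*x\ge(\delta_1\log n-\|W\|)\|x\|_2^2$, which proves (b).
\end{proof}

From now on, assume that
\begin{equation}\label{eq:sT}
s\to\infty,\qquad\limsup\frac{\log T}{\log s\cdot\log\log n}<\kappa'<\kappa^*
\end{equation}
for some constant $\kappa'$. Fix $\delta\in(0,1/6)$ with $\kappa'\log\frac1{(1-3\delta)\theta^*}<1$. Let $P$ be the projection of Lemma~\ref{lem:center} for which $U_\alpha$ is the set of typical vertices of $C_\alpha$ and $v_\alpha=\one_{U_\alpha}$. It commutes with $\bD$. The following lemma takes the place of the spectral bound on $W$ in \cite{HWX}.

\begin{lemma}\label{lem:noise}
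For small $\gamma$, with high probability every $Y\in\cP_{s/2}$ satisfies
\[
\ip WY\le(1-2\delta)\ip{\bD P}Y+C\gamma\log n\,\Tr Y .
\]
\end{lemma}
\begin{proof}
Let $W_0$ be $W$ with its atypical rows and columns set to zero, and put $Q=\bD^{-1/2}W_0\bD^{-1/2}/(1-3\delta)$. Then $\|Q\|\le C/\sqrt{\log n}$. Write $Q=Q_1-Q_2$, where $Q_1$ comes from $A$ and $Q_2$ from $\E A$.

By \eqref{eq:perron} and typicality, $|Q_1|$ maps the vector $(\sqrt{d_{\alpha(i)}}\,\psi_{\alpha(i)})_i$ to at most $\mu$ times itself, where $\mu=(1/\theta^*+C\gamma)/(1-3\delta)>1$. Hence $\|Q_1^j\|_\infty\le C\mu^j$ for all $j$. The rows of $Q_2Q^j$ have Euclidean norm $O(n^{-1/2})$, so $\|Q_2Q^j\|_\infty\le C$. The identity $Q^j=Q_1^j-\sum_{i<j}Q_1^iQ_2Q^{j-1-i}$ now gives $\|Q^j\|_\infty\le C(j+1)\mu^j$.

Let $\ell=\lceil\frac12\kappa'\log s\rceil$, and take $\gamma$ so small that $\kappa'\log\mu<1$. We have the polynomial identity
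\[
2Q=\Big(2-\frac1\ell\Big)\I+\frac{Q^{2\ell}}\ell-(\I-Q)^2-\sum_{j=0}^{\ell-2}\frac{\ell-1-j}\ell\,(Q^j-Q^{j+2})^2 .
\]
Apply Lemma~\ref{lem:pave} to $Q^{2\ell}$, which is independent of the groups, and Lemma~\ref{lem:basic}(b) to the squares. For all $Y'\in\cP_{s/4}$ this yields
\[
\ip Q{Y'}\le\Big(1+C\sqrt T\log n\Big(\frac C{\log n}\Big)^{\ell}+\frac{C\ell^3\mu^{2\ell}}s\Big)\Tr Y'=(1+o(1))\Tr Y',
\]
where the last step uses \eqref{eq:sT}. Take $Y'=\bD^{1/2}Y^\circ\bD^{1/2}$, with $Y^\circ\in\cP_{s/4}$ from Lemma~\ref{lem:center}. Since $\ip\bD{Y^\circ}=(1+1/h)\ip{\bD P}Y\ge0$ and $h\to\infty$, we get
\[
\ip{W_0}{Y^\circ}\le(1-2\delta)\ip{\bD P}Y .
\]
It remains to compare $\ip{W_0}{Y^\circ}$ with $\ip WY$. There are three differences.
\begin{itemize}
\item We have $|\ip{W_0}{Y^\circ}-\ip{PW_0P}Y|\le\|W\|\ip PY/h=o(\log n)\Tr Y$.
\item The entries of $W_0-PW_0P$ are combinations of three averages of $W$, over sets of the form $\{i\}\times U_\beta$, $U_\alpha\times\{j\}$ and $U_\alpha\times U_\beta$ with $i,j$ typical. By \eqref{eq:typ} they are at most $C\gamma\log n/n$ in modulus.
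\item The matrix formed by the atypical rows of $|W|$ has row sums $O(\log n)$ and column sums $O(1)$. Hence $\big\||W-W_0|\big\|=O(\sqrt{\log n})$.
\end{itemize}
Applying Lemma~\ref{lem:basic}(a) to the last two differences completes the proof.
\end{proof}

\begin{proof}[Proof of (i) in Theorems \ref{thm:asym}--\ref{thm:cbm}]
{\bf Exactness for $\cP_s$.} Assume \eqref{eq:sT}. By Lemma~\ref{lem:cert}(c) and \eqref{eq:typ}, $\|(S^*-\bD)P\|\le C\gamma\log n$. Since $(\I-P)S^*(\I-P)\succeq0$, it follows that $S^*\succeq\bD P-C\gamma\log n\,\I$. Use this bound for a fraction $1-2\delta$ of $S^*$, and Lemma~\ref{lem:cert}(b) for the rest. For small $\gamma$ we obtain
\[
M:=S^*+W-(1-2\delta)\bD P+\delta_0\log n\,P_*-\delta\delta_0\log n\,\I\ \succeq\ \tfrac12\delta\delta_0\log n\,\I .
\]
The matrix $M$ is diagonal plus flat, so Lemma~\ref{lem:basic}(c) applies. Together with Lemma~\ref{lem:noise}, it gives
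\begin{equation}\label{eq:key}
\ip{S^*+\delta_0\log n\,P_*}{Y'}\ge\tfrac12\delta\delta_0\log n\,\Tr Y'\qquad\text{for all }Y'\in\cP_{s/2}.
\end{equation}
Let $Y\in\cP_s$ be feasible. Apply Lemma~\ref{lem:center} again, now with the single vector $\sigma^*$ for \eqref{eq:P1} and \eqref{eq:P3}, and with the cluster indicators for \eqref{eq:P2}. The projection in that lemma is then $\I-P_*$. Put $\Phi=\ip{\I-P_*}Y\ge0$. We have
\[
\ip{S^*}{Y^\circ}=\ip{S^*}Y,\qquad\ip{P_*}{Y^\circ}=\Phi/h,\qquad\Tr Y^\circ=(1+1/h)\Phi .
\]
So \eqref{eq:key} gives $\ip{S^*}Y\ge\frac14\delta\delta_0\Phi\log n$. By Lemma~\ref{lem:cert}(a), $Y$ is strictly worse than $Y^*$ unless $\Phi=0$. If $\Phi=0$, then \eqref{eq:pairs} shows that $Y=Y^*$ in \eqref{eq:P1} and \eqref{eq:P3}. In \eqref{eq:P2} it shows that $Y_{ij}=1$ within clusters, and the linear constraints then force $Y=Y^*$.

{\bf Exactness for $\cL_s$.} Assume \eqref{eq:sT} with $T=n$ singleton groups and $s=n^{o(1)}$. Let $Y\in\cL_s$ be feasible, and form $Y^\circ$ as in the preceding paragraph. Let $u$ be an integer vector with at most $s/2$ nonzero entries, each of modulus at most $n^4$. In the proof of Lemma~\ref{lem:center}, $h\Pi^\top u$ is one of the vectors that define $\cL_s$. Hence $u^\top Y^\circ u\ge0$. In particular $|Y^\circ_{ij}|\le\Tr Y^\circ$. Rounding the entries of a sparse unit vector to multiples of $n^{-4}$ then shows that $Y^\circ+n^{-2}(\Tr Y^\circ)\I\in\cP_{s/2}$. Apply \eqref{eq:key} to this matrix. The added term changes each side by $O(\log n/n)\Tr Y^\circ$. The rest of the argument uses only the vectors $e_i\pm e_j$, and so is unchanged.

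{\bf Choice of parameters.} Fix $\kappa''$ with $\limsup\kappa_n<\kappa''<\kappa^*$, and $c>0$ with $\kappa''/(1-c)<\kappa^*$. By decreasing $N$ we may assume that $\log\log N\le\log n/(\kappa''\log\log n)$, while keeping $\kappa_n\le\kappa''+o(1)$. Then $\log N=n^{o(1)}$.

If $k\ge n^c$, use $\cP_s$ with $s=\lfloor\log N/(\log\log N)^3\rfloor$ and $T=\lceil4sn/k\rceil$. With high probability all groups have at most $2n/T$ vertices, so the blocks have order at most $k$. (Otherwise, drop all the blocks.) Since $\log T=O((\log\log N)^2)$, there are at most $T^s\le N$ blocks.

If $k<n^c$, use $\cL_s$ with $s=\lfloor\log N/(8\log n)\rfloor$. It has at most $n^{8s}\le N$ inequalities. In this case $\log n\le\log(n/k)/(1-c)$, and so $\log\log N=\Theta(\log n/\log\log n)$.

In both cases $\log s=(1-o(1))\log\log N$, and \eqref{eq:sT} holds.
\end{proof}

\subsection{Local laws are positive on small blocks}\label{sec:pos}
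This subsection contains the main tool for the lower bounds. It does not involve the graph models.

Fix a finite group $G$ with $|G|\ge2$, and fix $\zeta\in(0,1/2)$. Constants $C$ may depend on both. Give $G^m$ the uniform measure. A scalar or matrix function on $G^m$ has a Hoeffding decomposition $\phi=\sum_{S\subset[m]}\phi^S$, where $\phi^S$ depends only on the coordinates in $S$ and has mean zero in each of them.

Let $p$ be an integer, and let $F$ be a graph on $[m]$ with degrees at most $\Delta$, where $\Delta\ge1$. Call $S\subset[m]$ \emph{tame} if every component of $F[S]$ has at most $2p+2$ vertices. A \emph{local law} on $F$ is a family of probability measures $\nu_S$ on $G^S$, one for each tame $S$, with two properties. The measures are consistent under taking marginals. If $u$ is isolated in $F[S]$, then under $\nu_S$ the coordinate $x_u$ is uniform and independent of the others.

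We \emph{scramble} a given local law as follows. Regard the vertices of its graph as positions, and assign the $m$ coordinates to the positions by a uniformly random bijection. Write $F$ and $\nu$ for the resulting graph and law on the coordinates, and $u\sim v$ for adjacency in $F$. Let $y\in G^m$ be uniform and independent of the bijection. Define
\begin{equation}\label{eq:pE}
\pE\phi=\sum_{|S|\le2p+2}(1-\zeta)^{|S|}\,\E_{x\sim\nu_S}\,\phi^S(yx).
\end{equation}
This functional is linear and $\pE1=1$. If $\phi$ depends on at most $2p+2$ coordinates, then $\pE\phi$ is a true expectation: draw $x$ from $\nu$, resample each coordinate uniformly with probability $\zeta$, and multiply by $y$.

\begin{proposition}\label{prop:pos}
Let $m$ be sufficiently large, $p\ge4\log m$, and $k\Delta p^{40}\le m$. Let $X$ be a fixed function from $G^m$ to symmetric $k\times k$ matrices with $\I\preceq X\preceq\ee^p\I$. Then, for a scrambled local law, $\pE X\succeq0$ with probability at least $1-\ee^{-p/2}$.
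\end{proposition}

The sharp constant in our theorems comes from two features of this statement: $\Delta$ appears to the first power, and the law is needed only on components of size $O(p)$.

The proof uses three known inequalities.

\emph{Hypercontractivity} \cite[Chapter 10]{OD}. For real $\phi$ on $G^m$ and $p'=p/(p-1)$,
\begin{equation}\label{eq:hyp}
\|\phi\|_{L^p}^2\le\sum_S(p|G|)^{|S|}\,\E(\phi^S)^2,\qquad\sum_S(p|G|)^{-|S|}\,\E(\phi^S)^2\le\|\phi\|_{L^{p'}}^2 .
\end{equation}
By Minkowski's inequality, the first bound also holds for matrix functions with the Frobenius norm.

\emph{The noncommutative Khintchine inequality} \cite[Section 9.8]{Pisier}, combined with symmetrization. If $Z_i$ are independent centered random matrices whose dimensions are at most $\ee^p$, then
\begin{equation}\label{eq:nck}
\Big\|\sum_iZ_i\Big\|_{L^p}\le C\sqrt p\,\Big(\big\|[Z_1\ Z_2\ \cdots]\big\|_{L^p}+\big\|[Z_1^\top\ Z_2^\top\ \cdots]\big\|_{L^p}\Big).
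\end{equation}

\emph{The matrix Freedman inequality} \cite{Tropp11}, in the following form. Let $Z_i$ be adapted $k\times k$ matrices with $0\preceq Z_i\preceq B\I$ and $\sum_i\E[Z_i\mid\text{past}]\preceq\mu\I$ almost surely. The predictable variance is then at most $B\mu$, and so
\begin{equation}\label{eq:free}
\sum_iZ_i\preceq(2\mu+2Bp)\I\qquad\text{with probability at least }1-k\ee^{-p}.
\end{equation}

We first bound the components of a normalized matrix function. Part (b) is a matrix form of the level-one inequality behind Chang's lemma, which plays a similar role in \cite{CLRS}.

\begin{lemma}\label{lem:level}
Let $m$, $p$ and $k$ be as in Proposition~\ref{prop:pos}. Let $X$ be a $k\times k$ matrix function of some of the coordinates, with $0\preceq X\preceq\ee^p\I$ and $\E X=\I$. Put $V_S=\E(X^S)^2$ and $w(S)=\Tr V_S$.
\begin{enumerate}
\item[(a)] For $\ell\ge1$, $\sum_{|S|=\ell}V_S\preceq kp^{2\ell}\I$. Hence $\sum_{|S|=\ell}w(S)\le k^2p^{2\ell}$.
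\item[(b)] Suppose that $S_1,S_2,\dots$ have size at most two, and that each contains a private element, lying in none of the others. Then $\sum_iw(S_i)\le kp^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A real function with $\E|\phi|\le1$ and $|\phi|\le\ee^p$ has $\|\phi\|_{L^{p'}}\le\ee$. This applies to $\phi=e_j^\top Xv$ for any unit vector $v$, because $2|\phi|\le e_j^\top Xe_j+v^\top Xv$. Sum the second bound in \eqref{eq:hyp} over $j\le k$. We get $\sum_{|S|=\ell}v^\top V_Sv\le k\ee^2(p|G|)^\ell$, which proves (a).

For (b), put $\omega=\sum_iw(S_i)$, and assume $\omega>0$. Let $B=\sum_iV_{S_i}+(\omega/k)\I$, so that $\Tr B=2\omega$. Let $Z_i=B^{-1/2}X^{S_i}B^{-1/2}$. Given the non-private coordinates, the $Z_i$ are independent and centered. Pointwise we have $(X^{S_i})^2\preceq|G|^2V_{S_i}$, and also $B^{-1}\preceq(k/\omega)\I$. Therefore $\sum_iZ_i^2\preceq|G|^2(k/\omega)\I$. By H\"older's inequality and \eqref{eq:nck},
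\[
\omega=\E\Big\langle X,\sum_iX^{S_i}\Big\rangle\le\|\ip XB\|_{L^{p'}}\Big\|\sum_iZ_i\Big\|_{L^p}\le2\ee\omega\cdot C\sqrt{pk/\omega}.
\]
Thus $\omega\le Ckp\le kp^2$.
\end{proof}

Put $M=m/\Delta$, so that $k\le Mp^{-40}$. We will partition $G^m$ into subcubes $\{x_R=z\}$ and prove positivity on each of them. For a subcube $(R,z)$, define
\[
X_{R,z}=B^{-1/2}X(z,\cdot)B^{-1/2},\qquad B=\E X(z,\cdot)\succeq\I .
\]
This function of the coordinates outside $R$ satisfies the hypotheses of Lemma~\ref{lem:level}. Let $w_{R,z}$ denote its weights. They do not depend on the scrambling.

A nonempty set $S$ disjoint from $R$ is \emph{active} if each of its elements has an $F$-neighbor in $S\cup R$. It is \emph{irregular} if it is active, is not an edge of $F$, and has size at most $Mp^{-22}$. Put
\[
\Psi(R,z)=\sum_{S\text{ irregular}}p^{2|S|}\,w_{R,z}(S).
\]

\begin{lemma}\label{lem:branch}
Fix $(R,z)$ with $|R|\le p$. There are numbers $\pi_\ell$, depending only on $M$ and $p$, with two properties. Given the positions of $R$, a fixed set of size $\ell$ is irregular with probability at most $\pi_\ell$. Moreover,
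\[
\sum_{S\ne\emptyset}(\ee|G|p^2)^{|S|}\,w_{R,z}(S)\,\pi_{|S|}\le\frac12 .
\]
\end{lemma}
\begin{proof}
Let $\pi_\ell=0$ for $\ell>Mp^{-22}$. For smaller $\ell$ put $\beta_\ell=\ell p^2/M\le p^{-20}$.

Suppose that $S$ is active and $|S|=\ell$. Two-coloring a spanning forest of $F[S\cup R]$ gives a set $S'\subset S$ of size $\lceil\ell/2\rceil$, each of whose elements has a neighbor in $(S\cup R)\setminus S'$. For a fixed $S'$, reveal its positions last. This shows that $S$ is active with probability at most $2^\ell(2(\ell+p)/M)^{\lceil\ell/2\rceil}\le\beta_\ell^{\lceil\ell/2\rceil}$. An irregular pair has both elements adjacent to $R$, which has probability at most $\beta_2^2$. So we may take $\pi_1=\beta_1$ and $\pi_\ell=\beta_\ell^{\max\{2,\ell/2\}}$ for $\ell\ge2$.

Use Lemma~\ref{lem:level}(b) for singletons and Lemma~\ref{lem:level}(a) for larger sets. The sum in the statement is at most
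\[
kp^5\beta_1+\sum_{\ell\ge2}k^2p^{5\ell}\Big(\frac{\ell p^2}M\Big)^2p^{-20(\ell/2-2)}\le p^{-33}+\sum_{\ell\ge2}\ell^2p^{-36-5\ell}\le\frac12.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:leaf}
Fix $(R,z)$ with $|R|\le p$, and let $\chi$ be the indicator of $\{x_R=z\}$. Given the positions of $R$, the probability that $\Psi(R,z)\le1$ and $\pE[\chi X]\not\succeq0$ is at most $9m\ee^{-p}$.
\end{lemma}
\begin{proof}
By congruence we may replace $X$ by $X_{R,z}$. We drop the subscripts. All sets $S$ below are disjoint from $R$.

{\bf Step 1: the influential coordinates.} Let $J$ be the union of the pairs $S$ with $w(S)>p^{-12}$. These pairs contain a star forest with at least $|J|/2$ edges. By Lemma~\ref{lem:level}(b), $|J|\le2kp^{14}\le Mp^{-22}$.

Suppose that $R\cup J$ is not tame. Start a breadth-first search from the positions of $R$ and one further position, chosen in a large component. It finds $p$ new positions occupied by $J$, after inspecting at most $(2p+1)\Delta$ neighbors. There are at most $m\binom{(2p+1)\Delta}p\le m(3\ee\Delta)^p$ possible sets of positions. Each is occupied by $J$ with probability at most $(2|J|/m)^p$. Hence $R\cup J$ is tame except with probability $m\ee^{-p}$.

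{\bf Step 2: the remaining pairs.} Put $V_{uv}=V_{\{u,v\}}$ for pairs not contained in $J$, and $V_{uv}=0$ otherwise. Let $w_{uv}=\Tr V_{uv}\le p^{-12}$. We claim that, except with probability $5m\ee^{-p}$,
\begin{equation}\label{eq:flat}
\Big\|\sum_{\{u,v\}\in F}V_{uv}\Big\|\le p^{-8},\qquad\big\|\big(\sqrt{w_{uv}}\,\one_{\{u\sim v\}}\big)_{u,v}\big\|\le p^{-4}.
\end{equation}
Fix $u$ and numbers $c_v\in[0,B]$. Reveal the position of $u$, and then the occupants of the neighboring positions one at a time. The scalar case of \eqref{eq:free} gives, except with probability $\ee^{-p}$,
\begin{equation}\label{eq:star}
\sum_{v\sim u}c_v\le\frac4M\sum_vc_v+2Bp .
\end{equation}
Let $\varrho_u^2=\sum_vw_{uv}$. By Lemma~\ref{lem:level}, $\varrho_u^2\le kp^2$ and $\sum_u\varrho_u^2\le2k^2p^4$. Put $c_{uv}=\sqrt{w_{uv}}\,\varrho_v/\varrho_u$, with $c_{uv}=0$ if $w_{uv}=0$. The Cauchy--Schwarz inequality gives $\sum_vc_{uv}\le2kp^2$. So by \eqref{eq:star}, except with probability $2m\ee^{-p}$, every $u$ satisfies
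\begin{equation}\label{eq:rows}
\sum_{v\sim u}w_{uv}\le3p^{-11},\qquad\sum_{v\sim u}\min\{c_{uv},p^{-6}\}\le3p^{-5}.
\end{equation}

Consider the second matrix in \eqref{eq:flat}. Its entries with $c_{uv},c_{vu}\le p^{-6}$ form a matrix of norm at most $3p^{-5}$, by the Schur test with the vector $(\varrho_u)$. Its entries with $c_{uv}>p^{-6}$ form a matrix with at most $3p$ nonzero entries in each row and squared column norms at most $3p^{-11}$. That matrix also has norm at most $3p^{-5}$, and its transpose covers the remaining entries. The total is at most $9p^{-5}\le p^{-4}$.

For the first matrix, split the positions not occupied by $R$ into three nearly equal parts. Every relevant edge lies in the union of two parts. Reveal the occupants of such a union one at a time. Let $Z_i$ be the sum of $V_{uv}$ over the edges from the $i$th position to earlier ones, replaced by zero if its norm exceeds $3p^{-11}$. Under \eqref{eq:rows} no replacement occurs. At least $m/4$ coordinates are unrevealed at every step, and each position has at most $\Delta$ neighbors. Therefore
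\[
\sum_i\E[Z_i\mid\text{past}]\preceq\frac{4\Delta}m\sum_{u,v}V_{uv}\preceq\frac{8kp^4}M\,\I .
\]
Applying \eqref{eq:free} to each of the three unions proves the first bound in \eqref{eq:flat}.

{\bf Step 3: expansion.} Condition on $y_R$ and on all the positions. Assume that $\Psi\le1$, that $R\cup J$ is tame, and that \eqref{eq:flat} holds. We have $\pE\chi\ge(\zeta/|G|)^{|R|}$. Put $H_S=\pE[\chi X^S]/\pE\chi$.

When $R\cup S$ is tame, define $H'_S$ as follows. Draw $x$ from $\nu_{R\cup S}$, resample each coordinate \emph{of $R$ only} with probability $\zeta$, and let $H_S'=\E[X^S(yx)\mid(yx)_R=z]$.

For nonempty $S$, both $H_S$ and $H'_S$ vanish unless $S$ is active. Also $H_S=0$ if $|S|>2p+2$, and $H_S=(1-\zeta)^{|S|}H_S'$ if $|S|\le p+2$.

Each of $H_S$ and $H'_S$ has the form $\sum_{x\in G^S}c(x)X^S(y_Sx)$, where the coefficients do not depend on the remaining coordinates of $y$. For $H_S'$ the coefficients form a probability vector. For $H_S$ they satisfy $\sum_x|c(x)|\le1/\pE\chi$, because the sup norms of the Hoeffding components of $\chi$ add up to one. We need the latter bound only for $|S|>p+2>|R|$. So in all cases $\sum_x|c(x)|\le(|G|/\zeta)^{|S|}$. As functions of $y$, therefore, $H_S$ and $H_S'$ are Hoeffding components on $S$, with mean squared Frobenius norm at most $(|G|/\zeta)^{2|S|}w(S)$.

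Let $K_{\rm in}$ be the sum of $H_S'$ over the edges $S$ of $F$ contained in $J$, and let $K_{\rm out}$ be the sum over the other edges. Let $K_{\rm irr}$ be the sum of $H_S$ over all irregular $S$, and let $K'_{\rm irr}$ be the sum of $H'_S$ over irregular $S\subset J$. Both $2p+2$ and $|J|$ are at most $Mp^{-22}$. Hence
\begin{equation}\label{eq:expand}
\frac{\pE[\chi X]}{\pE\chi}=\I+(1-\zeta)^2(K_{\rm in}+K_{\rm out})+K_{\rm irr},\qquad\I+K_{\rm in}+K'_{\rm irr}=\sum_{S\subset J}H_S'\succeq0 .
\end{equation}
The last sum is positive semidefinite because it is a conditional expectation of $X$ under a true probability measure, built from $\nu_{R\cup J}$ and the uniform measure on the other coordinates.

{\bf Step 4: the error terms.} By \eqref{eq:hyp} and $\Psi\le1$, both $\|K_{\rm irr}\|_{L^p}^2$ and $\|K'_{\rm irr}\|_{L^p}^2$ are at most
\[
\sum_{S\text{ irregular}}(p|G|^3/\zeta^2)^{|S|}w(S)\le C/p .
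\]
The sum $K_{\rm out}$ is twice the average, over all bipartitions of the coordinates, of its sum over the crossing edges. For a fixed bipartition, apply \eqref{eq:nck} to the variables $y_u$ on one side and then to those on the other, as in \cite{HP}. This bounds the $L^p$ norm by $Cp$ times the largest $L^p$ norm of four matrices made from the blocks $H'_{\{u,v\}}$. They are a single row, a single column, and the two arrays indexed by $(u,v)$ and by $(v,u)$. By convexity, $(H'_{\{u,v\}})^2\preceq|G|^2V_{uv}$ pointwise. So \eqref{eq:flat} bounds all four norms by $|G|p^{-4}$, and $\|K_{\rm out}\|_{L^p}\le Cp^{-3}$.

By Markov's inequality, each of $K_{\rm irr}$, $K'_{\rm irr}$ and $K_{\rm out}$ has norm at most $\zeta/3$, except with total probability $3\ee^{-p}$. Then \eqref{eq:expand} gives $\pE[\chi X]/\pE\chi\succeq(1-(1-\zeta)^2-\zeta)\I\succeq0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
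Given the positions, grow a random tree of subcubes, starting from $R=\emptyset$. A node $(R,z)$ is a leaf if $|R|>p$ or $\Psi(R,z)\le1$. Otherwise, choose an irregular set $S$ with probability $p^{2|S|}w_{R,z}(S)/\Psi(R,z)$, and split the node according to the $|G|^{|S|}$ values of $x_S$. The leaves partition $G^m$.

Fix a candidate path $(S_1,z_1),\dots,(S_j,z_j)$ from the root. Let $w_i$ be the weight function of the node at which $S_i$ is to be chosen, and let $R=\bigcup_iS_i$. Given the scrambling, the path lies in the tree with probability at most
\[
\prod_{i\le j}p^{2|S_i|}w_i(S_i)\,\one_{\{S_i\text{ is irregular at its node}\}} .
\]
This product depends only on the positions of $R$. Revealing the positions of $S_1,\dots,S_j$ in turn shows that its mean is at most $\prod_ip^{2|S_i|}w_i(S_i)\pi_{|S_i|}$. Call this number the mass of the path. By Lemma~\ref{lem:branch},
\[
\sum_{\text{paths}}\ee^{|R|}\cdot\text{mass}\le\sum_{j\ge0}2^{-j}=2 .
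\]
So the tree has a node with $|R|>p$ with probability at most $2\ee^{-p}$. Lemma~\ref{lem:leaf} holds conditionally on the positions of $R$. Hence the probability that some leaf with $|R|\le p$ has $\pE[\chi X]\not\succeq0$ is at most $2\cdot9m\ee^{-p}$. If neither event occurs, then $\pE X=\sum_{\text{leaves}}\pE[\chi X]\succeq0$. Finally, $(2+18m)\ee^{-p}\le\ee^{-p/2}$.
\end{proof}

\subsection{Proofs for Sections \ref{sec:asym}--\ref{sec:cbm}: Converse}\label{sec:conv}
Fix $\theta\in(0,1)$ and assume that
\begin{equation}\label{eq:above}
\liminf\kappa_n>1/\log(1/\theta).
\end{equation}
Choose $\gamma\in(0,1/2)$ with $\liminf\kappa_n>(1+\gamma)/((1-2\gamma)\log(1/\theta))$, and put
\[
p=\lceil4\log(Nn)\rceil,\qquad L=\Big\lceil\frac{(1+\gamma)\log p}{\log(1/\theta)}\Big\rceil .
\]
Since $\log p=(1+o(1))\log\log N$, for every constant $C$ and all large $n$ we have
\begin{equation}\label{eq:param}
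\theta^L\le p^{-1-\gamma},\qquad(C\log n)^{L+1}\le(n/k)^{1-\gamma},\qquad p=(n/k)^{o(1)}.
\end{equation}

Fix a small $\zeta>0$ and then a large integer $q$. Put $q_\alpha=2\lfloor\rho_\alpha q/2\rfloor$ and $m=\lfloor(1-\zeta)n/q\rfloor$. Choose $m$ disjoint \emph{sites}, each consisting of $q_\alpha$ numbered vertices of $C_\alpha$ for every $\alpha$. The sites do not depend on the graph. They leave uncovered a fraction of each class between $\zeta/2$ and $2\zeta$. Let $G$ be the product over $\alpha$ of the symmetric groups on $q_\alpha$ letters.

Prune the graph by deleting all edges at any vertex that lies on a cycle of length at most $L+1$, or that is within distance $L$ of another vertex of its site. The sign of a walk is the product of the entries of $A$ along it. Let $B_\ell(i,j)$ be the sum of the signs of the nonbacktracking walks of length $\ell$ from $i$ to $j$ in the pruned graph. For $\ell\le L+1$ these walks are paths. Define
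\[
\Gamma=\sum_{\ell=0}^L\theta^\ell B_\ell .
\]
Then $\Gamma$ is the identity on each site, $\Gamma_{ij}=\theta A_{ij}$ on each surviving edge, and $\Gamma_{ij}=0$ for vertices at distance greater than $L$. In the SBM all entries of $\Gamma$ are nonnegative.

\begin{lemma}\label{lem:gamma}
With high probability, pruning deletes $o(n)$ edges, and every principal submatrix of $\Gamma$ of order at most $(2p+2)q$ is positive definite.
\end{lemma}
\begin{proof}
Put $d=a\log n$. The expected number of pruned vertices is at most $(q+1)\sum_{\ell\le L+1}d^\ell=O(n^{1-\gamma})$. All degrees are $O(\log n)$ with high probability, so the first claim follows.

The expected number of subgraphs with $v$ vertices and $e>v$ edges is at most
\[
\binom nv\binom{\binom v2}e\Big(\frac dn\Big)^e\le(\ee^2d)^e\Big(\frac vn\Big)^{e-v}.
\]
Suppose that $v\le p^2=n^{o(1)}$ and $e-v>(1-\gamma/2)e/(L+1)$. Since $n^{1/(L+1)}\ge d^{1/(1-\gamma)}$, the bound is then at most $d^{-\gamma e/4}$. Its sum over all $v<e$ tends to zero. So with high probability every subgraph on at most $p^2$ vertices satisfies
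\begin{equation}\label{eq:sparse}
e-v\le(1-\gamma/2)\,e/(L+1).
\end{equation}

Let $U$ be a set of $j\le(2p+2)q$ vertices. Let $H_U$ consist of $U$ and all paths of length at most $L+1$ in the pruned graph that have both ends in $U$. Build $H_U$ from $U$ by adding one segment at a time, where a segment has new edges, new interior vertices and old endpoints. After $t$ segments, $e-v=t-j$ and $e\le t(L+1)$. If $t$ reached $\lfloor2j/\gamma\rfloor+1$, we would have a subgraph on at most $p^2$ vertices that violates \eqref{eq:sparse}. Hence $t\le2j/\gamma$, and $H_U$ has $O(pL)$ vertices.

For $j=2$ the cycle space of $H_U$ has dimension at most $4/\gamma$. So any two vertices are joined by at most $2^{4/\gamma}$ paths of length at most $L+1$. It follows that, for every $U$, each vertex starts $O(pL)$ nonbacktracking walks of length $L+1$ in $H_U$.

Now let $B_\ell$ denote the walk matrices of $H_U$, let $D$ be its degree matrix, and put $\Gamma(z)=\sum_{\ell\le L}z^\ell B_\ell$. The matrices $\Gamma(\theta)$ and $\Gamma$ agree on $U$. The standard recursions $B_1^2=B_2+D$ and $B_1B_\ell=B_{\ell+1}+(D-\I)B_{\ell-1}$ for $\ell\ge2$ give
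\[
\big(\I-zB_1+z^2(D-\I)\big)\Gamma(z)=(1-z^2)\I-z^{L+1}B_{L+1}+z^{L+2}(D-\I)B_L .
\]
Each absolute column sum of $B_{L+1}$ or of $(D-\I)B_L$ is at most the number of nonbacktracking walks of length $L+1$ from one vertex. By \eqref{eq:param}, $\theta^LpL\to0$. So the right side is invertible for all $z\in[0,\theta]$, and hence so is $\Gamma(z)$. Since $\Gamma(z)$ is symmetric and continuous in $z$, and $\Gamma(0)=\I$, we conclude that $\Gamma(\theta)$ is positive definite.
\end{proof}

Fix an integer $h\ge1$. A \emph{rounding rule} takes vectors $g_i\in\R^h$, one for each vertex of a site, and returns an ordering of the site's vertices within each class. We view this ordering as an element of $G$, sending each rank to the number of the vertex with that rank. The rule must commute, almost everywhere, with renumbering the vertices within classes. For $x\in G^m$, let $\operatorname{rk}_i(x)$ be the rank of the covered vertex $i$.

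\begin{lemma}\label{lem:point}
Assume \eqref{eq:above} and fix a rounding rule. Let $\cC$ have a $(k,N)$-lift, and let $Y:G^m\to\cC$ be a map that does not depend on the graph. With high probability, $\cC$ contains a point
\[
(1-\zeta)\pE Y+\zeta\overline Y .
\]
Here $\overline Y$ is a convex combination of the matrices $Y(x)$, and $\pE$ is a linear functional with $\pE1=1$. On functions of at most two sites, $\pE$ is the expectation in the following experiment: draw centered Gaussian vectors with $\E g_ig_j^\top=\Gamma_{ij}\I$, apply the rounding rule, and resample each site uniformly with probability $\zeta$.
\end{lemma}
\begin{proof}
Join two sites in $F$ if they contain vertices within distance $L$ in the pruned graph. With high probability the degrees of $F$ are at most $\Delta=(n/k)^{1-\gamma}$, by \eqref{eq:param}. Then $k\Delta p^{40}=o(n)$.

By Lemma~\ref{lem:gamma}, the restriction of $\Gamma$ to a tame set of sites is block diagonal with positive definite blocks. So the Gaussian vectors exist on every tame set, and rounding them gives consistent measures $\nu_S$. The vectors of an isolated site are independent standard Gaussians, independent of all the others, so its ordering is uniform. Thus $\nu$ is a local law. Define $\pE$ by \eqref{eq:pE} with $y$ equal to the identity.

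Permuting the sites, and renumbering each site by an element of $G$, does not change the distribution of $A$. Our construction commutes with these operations, and their effect on $\nu$ is exactly a scrambling. So Proposition~\ref{prop:pos} applies to $\pE$, conditionally on the orbit of $A$.

Choose a lift $\xi(x)$ of each $Y(x)$, and write $X_t(x)=X_t(Y(x),\xi(x))\succeq0$. We rescale the blocks, as is usual for semidefinite lifts \cite{BDP}. Restrict $X_t$ to the sum of the ranges of the matrices $X_t(x)$. Choose a probability measure on $G^m$ whose averages $\overline X_t$ maximize $\sum_t\log\det\overline X_t$. Let $\overline Y$ and $\overline\xi$ be the corresponding averages of $Y$ and $\xi$. The first-order condition gives $\sum_t\Tr(\overline X_t^{-1}X_t(x))\le Nk$ for all $x$. Hence
\[
\zeta\overline X_t\preceq(1-\zeta)X_t(x)+\zeta\overline X_t\preceq Nk\,\overline X_t .
\]
Since $Nk/\zeta\le\ee^p$, Proposition~\ref{prop:pos} applies after a congruence. It gives $(1-\zeta)\pE X_t+\zeta\overline X_t\succeq0$ for all $t$, except with probability $N\ee^{-p/2}=o(1)$. The point $(1-\zeta)\pE(Y,\xi)+\zeta(\overline Y,\overline\xi)$ is an affine combination of points of $\mathcal A$, so it satisfies every constraint of the lift.
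\end{proof}

\begin{proof}[Proof of (ii) in Theorems \ref{thm:asym}--\ref{thm:cbm}]
Choose $\theta\in(\theta^*,1)$ satisfying \eqref{eq:above}. For each $\alpha$, fix a list of $q_\alpha$ distinct unit vectors in $\R^h$ that is closed under negation. Choose the lists so that their empirical measures tend to the uniform measure on the sphere as $q\to\infty$. For a covered vertex $i$, let $u_i(x)$ be entry number $\operatorname{rk}_i(x)$ in the list of its class.

The rounding rule picks the ordering that minimizes $\sum_i\|u_i-g_i/\sqrt h\|_2^2$ over the site. As $q\to\infty$, the mean cost per vertex tends to the squared Wasserstein distance between the uniform measure and the law of $g_i/\sqrt h$. This is $\E(\|g_i\|_2/\sqrt h-1)^2\le2/h$. Choose $h$ large and then $q$ large. By symmetry, $\E\|u_i-g_i/\sqrt h\|_2^2\le\zeta^2/4$ for each $i$. Therefore $|\E\ip{u_i}{u_j}-\Gamma_{ij}|\le\zeta$ before resampling.

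Give the uncovered vertices of each class the unit vectors of a centered regular simplex, in a new orthogonal space. Let $U(x)$ be the Gram matrix of all $n$ vectors. Then $U(x)\succeq0$, $U_{ii}(x)=1$, and $U(x)\one_{C_\alpha}=0$ for all $\alpha$.

In each case below, $Y(x)$ is a positive semidefinite matrix that is an affine function of $U(x)$. By Lemma~\ref{lem:point}, $\cP$ contains the value of the same affine function at $\widehat U=(1-\zeta)\pE U+\zeta\overline U$. This matrix has unit diagonal and entries in $[-1,1]$, and $\widehat U\one_{C_\alpha}=0$. On covered pairs, $|\widehat U_{ij}-\Gamma_{ij}|\le7\zeta$. Only $O(\zeta)n\log n$ edges are pruned or have an uncovered end. So with high probability, for all $\alpha$ and $\beta$,
\begin{equation}\label{eq:value}
\sum_{i\in C_\alpha,\,j\in C_\beta}A_{ij}\widehat U_{ij}\ge\big(\theta\rho_\alpha m_{\alpha\beta}-O(\zeta)\big)\,n\log n,
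\end{equation}
where the implied constant depends only on the model. We take $\zeta$ small in terms of $\theta-\theta^*$.

{\bf Program \eqref{eq:P3}.} Take $Y=U$. The feasible point $\widehat U$ has value at least $(\theta a-O(\zeta))n\log n$. The value of $Y^*$ is $(\theta^*a+o(1))n\log n$, which is smaller.

{\bf Program \eqref{eq:P2}.} Take $Y=\frac1r\J+\frac{r-1}rU$. At $\widehat U$ this matrix has unit diagonal and row sums $K$. It is nonnegative, because $\Gamma$ is nonnegative and so $\widehat U_{ij}\ge-7\zeta$ for all $i,j$. Its value is at least
\[
\Big(\frac{1+(r-1)\theta}r\cdot\frac{a+(r-1)b}r-O(\zeta)\Big)n\log n .
\]
The product in parentheses equals $a/r$ at $\theta=\theta^*$ and increases with $\theta$. The value of $Y^*$ is $(a/r+o(1))n\log n$, which is smaller.

{\bf Program \eqref{eq:P1}.} For a small $t>0$, put $v_i=t\psi_{\alpha(i)}$ and $\mu_i=\sigma_i^*\sqrt{1-v_i^2}$. Take
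\[
Y=\mu\mu^\top+\diag(v)\,U\diag(v),
\]
which has unit diagonal. We have $\mu_i\mu_j-\sigma_i^*\sigma_j^*=-\frac12\sigma_i^*\sigma_j^*(v_i^2+v_j^2)+O(t^4)$. The edge counts between classes are concentrated, so
\[
\ip{A-\lambda^*\J}{\mu\mu^\top-Y^*}=\Big(-t^2\sum_\alpha\rho_\alpha d_\alpha\psi_\alpha^2+O(t^4)+o(1)\Big)n\log n .
\]
The second term of $Y$ incurs no penalty, because $\widehat Uv=0$. By \eqref{eq:value} and \eqref{eq:perron}, the total gain over $Y^*$ is at least
\[
\Big(\Big(\frac\theta{\theta^*}-1\Big)\sum_\alpha\rho_\alpha d_\alpha\psi_\alpha^2-O(\zeta)-O(t^2)-o(1)\Big)t^2n\log n .
\]
This is positive for small $\zeta$ and $t$.
\end{proof}

\subsection{Proofs for Section \ref{sec:gen}: General relaxations}
\begin{proof}[Proof of Theorem \ref{thm:gen}]
Choose $\theta\in(\cos\pi f,1)$ satisfying \eqref{eq:above}. We use the construction of Section~\ref{sec:conv} with $h=1$, and with the rule that ranks vertices by the value of $g_i$. Lemmas \ref{lem:gamma} and \ref{lem:point} use only two properties of the model: the edges are independent with probabilities at most $a\log n/n$, and the distribution of $A$ is invariant under permutations within classes. Both hold here.

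By Plackett's formula, two standard Gaussians with correlation $\theta$ lie on opposite sides of a level $t$ with probability
\begin{equation}\label{eq:arccos}
\int_\theta^1\frac{\ee^{-t^2/(1+z)}}{\pi\sqrt{1-z^2}}\,dz\le\frac{\arccos\theta}\pi<f .
\end{equation}

In the SBM, form the sites from $C_1$ and $C_2$ only, and put $\varrho=\rho_1/(\rho_1+\rho_2)$. In each site, and for $\alpha=1,2$, place the $\lfloor\varrho q_\alpha\rfloor$ lowest ranked vertices of $C_\alpha$ in cluster $1$ and the others in cluster $2$. When $q$ is large in terms of $\zeta$, neither cluster exceeds its true size. Assign the uncovered vertices of $C_1\cup C_2$ in a fixed way so that both sizes are exact. Leave all other vertices as in the true partition. This defines matrices $Z(x)\in\mathcal Z$. Up to an additive term that does not depend on $x$, $\ip A{Z(x)}$ is $-2$ times the number of edges between the new clusters $1$ and $2$.

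For large $q$, the cluster of a covered vertex $i$ is determined, except with probability $\zeta$, by comparing $g_i$ with the Gaussian $\varrho$-quantile. By \eqref{eq:arccos}, the point $Z\in\cC$ given by Lemma~\ref{lem:point} therefore cuts at most a fraction $\arccos(\theta)/\pi+O(\zeta)$ of the edges inside $C_1\cup C_2$. The true partition cuts a fraction $f+o(1)$ of them. There are $\Theta(n\log n)$ such edges, so the claim follows for small $\zeta$.

In the censored model, give the lower half of each site the sign $-1$, and give all other vertices the sign $+1$. Let $Z(x)=\sigma\sigma^\top$. On a surviving edge, $g_i$ and $A_{ij}g_j$ have correlation $\theta$. So the resulting point violates at most a fraction $\arccos(\theta)/\pi+O(\zeta)$ of the labels, while $Z^*$ violates a fraction $\epsilon+o(1)$.

In both models the point constructed is an affine combination of elements of $\mathcal Z$.
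\end{proof}

\end{document}
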